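\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\calO}{\mathcal{O}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On the Privacy Loss of Zeroth Order Projected Gradient Descent:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order methods train a model from function values along random directions, and one might hope that this randomness gives differential privacy for free. \citet{grs} showed that it does not. Even with a Gaussian initialization and only the last iterate released, the privacy loss after $T$ steps can grow like $T^{4/3}$, up to a ceiling set by the constraint set. We give a short proof of this theorem from first principles. Once each step is capped at a constant in the analysis, linearity of expectation suffices. We need no second moment of the trajectory, no Paley--Zygmund inequality and no case distinction. The proof uses only the single-query part of the hypothesis on the oracle, and it gives $T^2$ in place of $T^{4/3}$, with $\delta$ independent of $T$.
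\end{abstract}

\section{Introduction}

Backpropagation accounts for much of the memory needed to fine-tune a large language model. Zeroth-order (ZO) methods avoid it by comparing values of the loss along a random direction \citep{malladi}. When the training data are sensitive, one also wants the resulting model to satisfy differential privacy (DP) \citep{dwork}.

\citet{tang} and \citet{zhang} achieved both goals by adding Gaussian noise to ZO updates, and asked whether the random directions would be enough by themselves. \citet{grs} gave a negative answer. For a fixed initialization their argument takes a few lines. Their main quantitative result (their Theorem~4.5) allows a hidden Gaussian initialization. Its proof relies on the second moment of the total displacement of the iterates, and treats short and long runs separately. Since each query depends on the earlier ones, this moment is awkward to control. We therefore ask:

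\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textit{\textbf{Question:} Does the failure of privacy after $T$ steps follow from an estimate on a single step?}
\end{minipage}}
\medskip

It does. Our \textbf{contributions} are as follows.
\begin{enumerate}
\item We prove the random-initialization theorem by averaging. In suitable units, a step capped at the oracle's constant $C_s$ has mean at least $3/4$. A run that starts on the positive side and misses the attacker's threshold has average step below $1/2$. The gap between these two numbers forces the threshold to be reached with constant probability. Lemma~\ref{lem:cap} and Theorem~\ref{thm:main} contain the whole proof.
\item The resulting bound contains the original one with all its constants (Corollary~\ref{cor:grs}). It has $\varepsilon$ of order $T^2$ and constant $\delta$. The exponent $2$ is optimal for this loss and class of oracles.
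\item The argument closes a gap. The original proof applies a hypothesis about independent queries at fixed points to the adaptive queries of the algorithm. This is valid for the standard estimators, but not for every oracle that the theorem covers (Appendix~\ref{app:oracles}).
\end{enumerate}

\subsection{Related Work and Existing Results}

\paragraph{ZO Optimization.} The two-point estimators used below come from \citet{spall} and \citet{nesterov}. \citet{duchi} determined optimal convex rates for methods of this kind, and \citet{malladi} applied them to language models.

\paragraph{Private ZO Optimization.} With added noise, hiding the intermediate iterates can keep the privacy loss bounded as $T$ grows; see \citet{altschuler} for first-order methods and \citet{chien} for ZO methods. Without added noise, \citet{wang} obtain privacy for a directional-derivative estimator when neighbouring objectives have relatively close gradients. That assumption excludes the examples considered here.

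The closest work is \citet{grs}, whose results we cite by their arXiv numbering. We know of no proof of their Theorem~4.5 by other authors. We take from them the oracle classes, the hard pair of datasets, the half-space test, the use of monotonicity and of the sign of the initial point, and the comparison with a Gaussian tail. We replace the bulk of their proof, which is the lower bound on the probability of passing the test.

\paragraph{Lower Tails of Nonnegative Sums.} The original proof uses the inequality of \citet{paley}. Our two ingredients, the truncation bound $\min\{y,c\}\ge y-y^2/(4c)$ and the reverse Markov argument, are folklore. For one random variable they recover the Paley--Zygmund bound at level $1/2$. The point is to truncate \emph{before} summing, so that dependence between the steps plays no role. Much finer lower-tail bounds for adapted sums are known \citep{pinelis}, but are not needed.

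\section{Problem Setting and Preliminaries}

\paragraph{Notation.} We write $\{v\}_i$ for the $i$th coordinate of $v\in\R^d$ and $\mathbf e_i$ for the $i$th basis vector. The Euclidean projection onto a closed convex set $\calC$ is $\Pi_\calC$. For $\calC=[-D,D]^d$ it clips each coordinate to $[-D,D]$. The parameters $D,L,\eta,\sigma$ are positive.

\paragraph{Problem Setting.} A dataset $\calX=(x_1,\dots,x_n)$ determines a convex loss $\calL(\cdot;\calX)$, which is $L$-Lipschitz on $\calC$ and is to be minimized there. Two datasets are \emph{neighbours} if they differ in one record.

\begin{definition}[Differential Privacy \citep{dwork}]
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$\Prob[\mathcal A(\calX')\in S]\le e^\varepsilon\,\Prob[\mathcal A(\calX)\in S]+\delta$
for all neighbours $\calX,\calX'$ and all measurable sets $S$.
\end{definition}

\paragraph{ZO Stochastic Gradient Descent.} An \emph{oracle} assigns to a function $f$ and a point $w$ a distribution $\calO(f,w)$ on $\R^d$, measurably in $w$. We study Algorithm~\ref{alg}, which releases only its last iterate.

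\begin{algorithm}[ht]
\caption{Projected ZO descent}\label{alg}
\KwIn{dataset $\calX$, oracle $\calO$, set $\calC$, step size $\eta$, horizon $T$, possibly random start $w_0$}
\For{$t=1,\dots,T$}{
$U_t\sim\calO(\calL(\cdot;\calX),w_{t-1})$, with fresh randomness\;
$w_t\gets\Pi_\calC(w_{t-1}-\eta U_t)$\;
}
\Return $w_T$
\end{algorithm}

\begin{example}
For $\xi>0$ and $Z\sim\calN(0,I_d)$, the SPSA and FD oracles return, respectively,
\[
\frac{f(w+\xi Z)-f(w-\xi Z)}{2\xi}\,Z
\qquad\text{and}\qquad
\frac{f(w+\xi Z)-f(w)}{\xi}\,Z .
\]
\end{example}

\section{Randomized Zeroth-Order Oracles}

We recall the two classes of oracles from \citet[Definitions 3.1 and 4.2]{grs}. The first is used with a fixed initialization and the second with a random one.

\begin{definition}
An oracle is \emph{zero-preserving noisy} if it almost surely returns $0$ on the zero function, and $\calO(\frac a2\|\cdot\|_2^2,w)$ has no atoms whenever $a>0$ and $w\ne0$.
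\end{definition}

\begin{definition}\label{def:ac}
An oracle is \emph{$C_s$-anti-concentrated} ($C_s$-AC) if there is a coordinate $i$ with the following properties. For every $h(w)=g\{w\}_i$ with $-L\le g\le0$, every $w\in\R^d$ and $U\sim\calO(h,w)$:
\begin{enumerate}
\item if $g=0$, then $U=0$ almost surely;
\item if $g<0$, then $\{U\}_i<0$ almost surely;
\item $\E\{U\}_i\le g$;
\item independent draws $U_j\sim\calO(h,v_j)$ at any fixed points $v_1,\dots,v_N$ satisfy
\[
\E\Big[\Big(\sum_{j=1}^N\{U_j\}_i\Big)^2\Big]\le C_s\Big(\E\sum_{j=1}^N\{U_j\}_i\Big)^2 .
\]
\end{enumerate}
The expectations are understood to be finite.
\end{definition}

SPSA and FD are $3$-AC (Appendix~\ref{app:oracles}). We use Property~4 only for $N=1$, and only in the next lemma.

\begin{lemma}\label{lem:cap}
In Definition~\ref{def:ac}, let $g<0$ and $V=\{U\}_i/g$. At every query point, $V>0$ almost surely and
\[
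\E\min\{V,C_s\}\ge\tfrac34 .
\]
\end{lemma}

\begin{proof}
Properties 2 and 3 say that $V>0$ and $\E V\ge1$. Thus $Y=V/\E V$ satisfies $Y\le V$ and $\E Y=1$, and $\E Y^2\le C_s$ by Property~4. The variable
\[
Y-\frac{Y^2}{4C_s}=C_s-\frac{(Y-2C_s)^2}{4C_s}
\]
is at most $V$, is at most $C_s$, and has mean at least $1-\frac14$.
\end{proof}

\section{Privacy of ZO SGD}\label{sec:sgd}

For completeness we first treat a fixed start. The argument is that of \citet[Theorem 4.1]{grs}, and nothing later depends on it. We state it for a quadratic loss and a nonzero start, as in their proof. Their printed statement has a linear loss and allows $w_0=0$; Appendix~\ref{app:oracles} shows that both points need amending.

\begin{theorem}\label{thm:fixed}
Let $\calO$ be zero-preserving noisy, let $\calC$ be $[-D,D]^d$ or the centred ball of radius $D$, and fix $w_0$ with $0<\|w_0\|_2<D$. Take the $L$-Lipschitz loss $\calL(w;\calX)=\frac{L}{2nD\sqrt d}\sum_j x_j\|w\|_2^2$ with $x_j\in[0,1]$. Then Algorithm~\ref{alg} is not $(\varepsilon,\delta)$-DP for any $T\ge1$, $\varepsilon<\infty$ and $\delta<1$.
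\end{theorem}

\begin{proof}
On $(0,\dots,0)$ the output is $w_0$ almost surely. On $(0,\dots,0,1)$, a step from $w\neq0$ lands on a given interior point $v$ of $\calC$ only if the oracle returns $(w-v)/\eta$, which has probability zero. By induction, $w_t\notin\{0,w_0\}$ almost surely for all $t\ge1$. So the event $w_T=w_0$ has probability one on the first dataset and zero on the second.
\end{proof}

When $w_0$ is random and hidden, the attacker cannot test whether the iterate has moved at all. The attacker can still test whether it is unusually far from the origin, and this leads to the main theorem. We use the $L$-Lipschitz linear loss
\begin{equation}\label{eq:loss}
\calL(w;\calX)=-\frac1n\sum_{j=1}^n\langle x_j,w\rangle,\qquad \|x_j\|_2\le L .
\end{equation}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} on the loss \eqref{eq:loss} for $T\ge1$ steps, with a $C_s$-AC oracle, $\calC=[-D,D]^d$ and $w_0\sim\calN(0,\sigma^2I_d)$. Put $r=\min\{\frac{\eta LT}{2n},D\}$. The output is not $(\varepsilon,\delta)$-DP whenever
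\[
\delta\le\frac1{16C_s}
\qquad\text{and}\qquad
\varepsilon\le\frac{r^2}{2\sigma^2}+\ln\frac{\sqrt{2\pi}\,r}{16C_s\sigma}.
\]
\end{theorem}

\begin{proof}
Let $i$ be the coordinate in Definition~\ref{def:ac}. Let $p$ and $p'$ be the probabilities that $\{w_T\}_i\ge r$ on the neighbours $\calX=(0,\dots,0)$ and $\calX'=(0,\dots,0,L\mathbf e_i)$.

On $\calX$ the loss vanishes, so $w_T=\Pi_\calC(w_0)$ by Property~1. Since $0<r\le D$,
\begin{equation}\label{eq:null}
p=\Prob[\{w_0\}_i\ge r]
<\int_r^\infty\frac zr\cdot\frac{e^{-z^2/(2\sigma^2)}}{\sqrt{2\pi}\,\sigma}\,dz
=\frac{\sigma e^{-r^2/(2\sigma^2)}}{\sqrt{2\pi}\,r}
\le\frac{e^{-\varepsilon}}{16C_s}.
\end{equation}

On $\calX'$ the loss is $g\{w\}_i$ with $g=-L/n$. Condition on any start with $\{w_0\}_i\ge0$, and put
\[
V_t=\{U_t\}_i/g,\qquad A=\frac1T\sum_{t=1}^T\min\{V_t,C_s\}.
\]
Every $V_t$ is positive, so coordinate $i$ can be clipped only at $D$, and once there it stays. Hence
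\[
\{w_T\}_i=\min\Big\{\{w_0\}_i+\frac{\eta L}n\sum_{t=1}^TV_t,\ D\Big\}\ge\min\Big\{\frac{\eta LT}{n}A,\ D\Big\}.
\]
Thus $A<\frac12$ if $\{w_T\}_i<r$, and $A\le C_s$ always. Lemma~\ref{lem:cap} holds at every query point, so each of the $T$ terms averaged in $A$ has mean at least $\frac34$. Therefore
\[
\tfrac34\le\E[A\mid w_0]\le\tfrac12+C_s\,\Prob\big[\{w_T\}_i\ge r\mid w_0\big].
\]
As $\{w_0\}_i\ge0$ with probability $\frac12$, we get $p'\ge\frac1{8C_s}$. By \eqref{eq:null}, $e^\varepsilon p+\delta<\frac1{8C_s}\le p'$.
\end{proof}

The original statement is a special case.

\begin{corollary}[{\citealp[Theorem 4.5]{grs}}]\label{cor:grs}
In the setting of Theorem~\ref{thm:main}, let $D>\frac{\eta L}{2n}$. For every $T\ge1$, the output is not $(\varepsilon,\delta)$-DP whenever
\[
\delta\le\frac1{16C_s}\max\Big\{\frac1{T^{2/3}},\frac{\eta L}{2nD}\Big\}
\quad\text{and}\quad
\varepsilon\le\min\Big\{\frac{\eta^2L^2T^{4/3}}{8n^2\sigma^2},\frac{D^2}{2\sigma^2}\Big\}+\ln\frac{\sqrt{2\pi}\,L\eta}{64C_sn\sigma}.
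\]
\end{corollary}

\begin{proof}
The maximum is at most $1$, the minimum is at most $r^2/(2\sigma^2)$, and $\frac{L\eta}{64n}\le\frac r{16}$ because $r\ge\frac{\eta L}{2n}$.
\end{proof}

For SPSA and FD the $V_t$ are i.i.d., and the order $T^2$ could also be obtained by moving the threshold in the original proof. The cap is what lets one argument cover the whole class. Over that class the order $T^2$ cannot be improved, as the following proposition shows. Its proof is in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
There is a $1$-AC zeroth-order oracle with the following property. Let $T\ge1$, $\delta\in(0,1)$ and $\mu=\frac{2\eta LT}{n\sigma}$. For all sufficiently large $D$, the algorithm of Theorem~\ref{thm:main} is $(\varepsilon,\delta)$-DP with $\varepsilon=\mu^2/2+\mu\sqrt{2\ln(2/\delta)}$.
\end{proposition}

\section{Conclusion and Open Problems}

The failure of privacy under a hidden Gaussian initialization follows from a bound on one capped step and linearity of expectation. Two questions raised by \citet{grs} are not settled by this argument.
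\begin{enumerate}
\item What is the analogue of Theorem~\ref{thm:main} for strongly convex losses, where the steps need not keep their sign?
\item How large is the privacy loss of SPSA itself? Proposition~\ref{prop:sharp} concerns a different member of the class, and SPSA may leak more.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Altschuler and Talwar(2022)]{altschuler}
J.~Altschuler and K.~Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. In \emph{NeurIPS}, 2022.

\bibitem[Chien et~al.(2026)]{chien}
E.~Chien, W.-N.~Chen, and P.~Li. Privacy amplification in differentially private zeroth-order optimization with hidden states. In \emph{ICML}, 2026. arXiv:2506.00158.

\bibitem[Duchi et~al.(2015)]{duchi}
J.~C.~Duchi, M.~I.~Jordan, M.~J.~Wainwright, and A.~Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. \emph{IEEE Trans. Inform. Theory}, 61(5):2788--2806, 2015.

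\bibitem[Dwork et~al.(2006)]{dwork}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography}, pages 265--284, 2006.

\bibitem[Gupta et~al.(2025)]{grs}
D.~Gupta, M.~Razaviyayn, and V.~Sharan. On the inherent privacy of zeroth-order projected gradient descent. In \emph{AISTATS}, PMLR 258:1522--1530, 2025. arXiv:2507.05610.

\bibitem[Malladi et~al.(2023)]{malladi}
S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~D.~Lee, D.~Chen, and S.~Arora. Fine-tuning language models with just forward passes. In \emph{NeurIPS}, 2023.

\bibitem[Nesterov and Spokoiny(2017)]{nesterov}
Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 17:527--566, 2017.

\bibitem[Paley and Zygmund(1932)]{paley}
R.~E.~A.~C.~Paley and A.~Zygmund. On some series of functions, (3). \emph{Math. Proc. Cambridge Philos. Soc.}, 28:190--205, 1932.

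\bibitem[Pinelis(2015)]{pinelis}
I.~Pinelis. Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables. arXiv:1503.06482, 2015.

\bibitem[Spall(1992)]{spall}
J.~C.~Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Automat. Control}, 37(3):332--341, 1992.

\bibitem[Tang et~al.(2024)]{tang}
X.~Tang, A.~Panda, M.~Nasr, S.~Mahloujifar, and P.~Mittal. Private fine-tuning of large language models with zeroth-order optimization. arXiv:2401.04343, 2024.

\bibitem[Wang and Tang(2026)]{wang}
J.~Wang and Y.~Tang. Differentially private distributed optimization via the intrinsic randomness of zeroth-order estimators: Sampling geometry, convergence, and privacy guarantees. arXiv:2611.01373, 2026.

\bibitem[Zhang et~al.(2024)]{zhang}
L.~Zhang, B.~Li, K.~K.~Thekumparampil, S.~Oh, and N.~He. DPZero: Private fine-tuning of language models without backpropagation. In \emph{ICML}, 2024.

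\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:sgd}}\label{app:sharp}

The proof of Theorem~\ref{thm:main} uses nothing from the appendices.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let the oracle return $\sum_{k=1}^d(f(w+\mathbf e_k)-f(w))\mathbf e_k$. On linear functions this is the gradient, so the oracle is $1$-AC. Without projections the output would be $w_0+\frac{\eta T}n\sum_jx_j$, to which the usual analysis of the Gaussian mechanism applies. On neighbouring datasets the means are at distance $\nu\sigma$ with $\nu\le\mu$. The log-likelihood ratio is then distributed as $\nu^2/2+\nu G$ with $G\sim\calN(0,1)$, and exceeds $\varepsilon$ with probability at most $\delta/2$. Hence the unprojected output is $(\varepsilon,\delta/2)$-DP.

On every dataset the projected and unprojected runs agree unless $\|w_0\|_\infty>D-\eta LT$. If this event has probability $\beta$, the projected output is $(\varepsilon,\delta/2+(1+e^\varepsilon)\beta)$-DP. Finally, $\beta\to0$ as $D\to\infty$.
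\end{proof}

\section{Discussion of Oracles}\label{app:oracles}

\paragraph{Rescaled Two-Point Estimators.} Multiply SPSA or FD by a measurable factor $m(w)\ge1$. On $h(w)=g\{w\}_1$ the first coordinate of the output is $g\,m(w)\{Z\}_1^2$, and Properties 1--3 of Definition~\ref{def:ac} are immediate. For fixed numbers $m_j\ge1$ and independent $Z_j$,
\[
\E\Big[\Big(\sum_jm_j\{Z_j\}_1^2\Big)^2\Big]=\Big(\sum_jm_j\Big)^2+2\sum_jm_j^2\le3\Big(\sum_jm_j\Big)^2 .
\]
So these oracles are $3$-AC. The case $m\equiv1$ is Lemma~4.3 of \citet{grs}.

\paragraph{Adaptive Queries.} In our notation, \citet[Appendix C.1]{grs} infer from Property~4 that $\E[(\sum_tV_t)^2]\le C_s(\E\sum_tV_t)^2$. This can fail by an arbitrarily large factor. Take $d=1$ and the $3$-AC oracle above, with $m=1/q$ on a short interval $B\subset(0,D)$ and $m=1$ elsewhere. If $q=\Prob[w_0\in B]$, then $\E V_1\le2$ while $\E V_1^2\ge3/q$.

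Fixing the start does not help. For $w_0=0$ the law of $w_1$ does not depend on $B$ or $q$, so we may take $q=\Prob[w_1\in B]$. Then $V_1+V_2$ has mean at most $3$ and second moment at least $3/q$. In both examples $q\to0$ as $B$ shrinks. Theorem~\ref{thm:main} covers these oracles.

\paragraph{The Hypotheses of Theorem~\ref{thm:fixed}.} Consider the oracle that runs SPSA on the functions $\frac a2\|\cdot\|_2^2$ with $a>0$, and returns $0$ on all others. On these quadratics its output is $a\langle w,Z\rangle Z$. For $w\ne0$ this has no atoms, because its inner product with $w$ has none. So the oracle is zero-preserving noisy. Yet the algorithm never moves on a linear loss, and never leaves $w_0=0$ on any loss. In both situations it is perfectly private.

\end{document}
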